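# Quadratic Time Is Conditionally Optimal for Covered Clause Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case cost of covered clause elimination (CCE), introduced in [1]. On 3-CNF formulas with $m$ clauses, we compute its fixpoint in time $O(m^2)$, against $O(m\log m)$ for blocked clause elimination. We show that time $O(m^{2-\varepsilon})$ for CCE would give a polynomial speed-up for iterating an arbitrary circuit. Changing the procedure does not help either, unless circuit satisfiability has an algorithm exponentially faster than exhaustive search. Under this assumption, every clause elimination procedure running in time $O(m^{2-\varepsilon})$ removes *no* clause from some 3-CNF formula from which CCE removes *all* clauses.

## 1 Introduction

The value of a simplification technique for Boolean satisfiability (SAT) depends on how much it removes and on how long it takes. Heule, Järvisalo, and Biere [1] showed that covered clause elimination (CCE) is more effective than blocked clause elimination (BCE) [2, 3], and that its hidden (HCCE) and asymmetric (ACCE) variants are more effective still. In their experiments, CCE took about twice as long as BCE. In this paper we ask whether any procedure can achieve the effect of CCE at such a low cost in the worst case. Our main lower bound applies even to procedures that achieve a small part of this effect.

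**Definition 1.** *A* clause elimination procedure *maps each CNF formula $F$ to a satisfiability-equivalent subset of $F$. It* makes progress *on $F$ if this subset is proper. CCE* solves *$F$ if $F\neq\emptyset$ and $\mathrm{CCE}(F)=\emptyset$.*

A procedure that is at least as effective as CCE in the sense of [1] makes progress on every formula that CCE solves. No procedure makes progress on a *minimally unsatisfiable* formula, that is, an unsatisfiable formula whose proper subsets are all satisfiable. Our main construction shows that telling these two extremes apart in time $O(m^{2-\varepsilon})$ would refute *Circuit-SETH* [4]. This is the hypothesis that, for no $\delta>0$, satisfiability of circuits with $N$ inputs and size $L$ can be decided in time $2^{(1-\delta)N}L^{O(1)}$. For computing $\mathrm{CCE}(F)$ itself, a weaker assumption suffices. Table 1 summarizes the results.

| Task | Time | Assumption |
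|---|---|---|
| Compute $\mathrm{CCE}(F)$ (Theorem 1) | $O(m^2)$ | none |
| Compute $\mathrm{BCE}(F)$ (Theorem 2) | $O(m\log m)$ | none |
| Compute $\mathrm{CCE}(F)$, with at most five occurrences per variable (Theorem 3) | not $O(m^{2-\varepsilon})$ | $T$ iterations of a size-$L$ circuit cannot be computed in time $T^{1-\delta}L^{O(1)}$ |
| Make progress whenever CCE solves $F$ (Theorem 5) | not $O(m^{2-\varepsilon})$ | Circuit-SETH |

Table 1: Bounds for 3-CNF formulas $F$ with $m$ clauses. Here $\varepsilon,\delta>0$ are arbitrary constants.

The closest earlier work is by Järvisalo and Korhonen [5]. They showed that faster algorithms for failed literal detection and related probing techniques would give faster algorithms for CNF-SAT. Like them, we use the split-and-list method (see [6]). Their bounds concern specific simplification rules, whereas Theorem 5 leaves the rule arbitrary and starts from general circuits. The choice of assumption matters. The exponential time hypotheses for fixed clause width were refuted in 2026, while the hypothesis for unbounded width, which implies Circuit-SETH, is reported to remain open [7].

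Covered clauses were studied further in [8]. Barnett, Cerna, and Biere [9] gave an explicit algorithm for recognizing them, and showed that their redundancy witnesses are hard to compute. Recognizing minimally unsatisfiable formulas is $\mathrm{D}^P$-complete [10], but this does not bound the cost of the polynomial-time distinction considered here. We know of no earlier superlinear lower bound, conditional or not, for computing $\mathrm{CCE}(F)$.

### 1.1 Blocked Clauses, Covered Clauses, and Circuits

Clauses are sets of literals, and formulas are sets of clauses. A 3-CNF formula has at most three literals per clause. We write $\|F\|$ for the number of clauses plus the number of literal occurrences of $F$. We assume that $F$ contains no tautologies, since BCE and CCE may remove them first. Algorithms are deterministic and run on a word RAM.

**BCE** For $l\in C$, the set $\mathrm{RC}(F,C,l)$ of *candidates* of $l$ consists of the clauses of $F$ that contain $\bar l$ and have a non-tautological resolvent with $C$ on $l$. If this set is empty, then $l$ *blocks* $C$. In particular, a pure literal blocks every clause containing it. BCE removes blocked clauses for as long as there are any.

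**CCE** If $l$ has a candidate, let $\mathrm{RI}(F,C,l)=\left(\bigcap\mathrm{RC}(F,C,l)\right)\setminus\{\bar l\}$. *Covered literal addition* repeatedly replaces $C$ by $C\cup\mathrm{RI}(F,C,l)$ for some $l\in C$, until the clause is blocked or cannot grow. In the first case the original clause is *covered*. CCE removes covered clauses for as long as there are any. The result $\mathrm{CCE}(F)$ does not depend on the order of removal [1, Theorem 2].

**Circuits** A circuit has nodes $1,\dots,L$, of which the first $n\ge1$ are inputs. Each node $k>n$ is a gate computing the NAND of a set $I(k)$ of one or two earlier nodes.

## 2 The Cost of Covered Clause Elimination

Our proofs use the clauses at which covered literal addition gets stuck.

**Definition 2.** *A non-tautological clause $E$ is* stable *w.r.t. $F$ if $\mathrm{RC}(F,E,l)\ne\emptyset$ and $\mathrm{RI}(F,E,l)\subseteq E$ for every $l\in E$.*

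The following lemma restates the monotonicity argument of [1, Lemmas 3 and 5].

**Lemma 1.** *(i) A clause that is stable w.r.t. a subset of $F$ is stable w.r.t. $F$. (ii) If $E$ is stable w.r.t. $F$ and $l\in C\subseteq E$, then $\mathrm{RC}(F,C,l)\neq\emptyset$ and $\mathrm{RI}(F,C,l)\subseteq E$. (iii) A clause $C\in F$ is covered if and only if no clause that is stable w.r.t. $F$ contains $C$.*

*Proof.* Enlarging the formula or shrinking the clause can only add candidates, and so can only shrink their intersection. This gives (i) and (ii). By (ii), covered literal addition started inside a stable clause stays inside it and never reaches a blocked clause. Conversely, the literals added in one step belong to a non-tautological resolvent and differ from $\bar l$, so no tautology is created. Hence a run that does not end in a blocked clause ends in a stable one. □

We read a non-tautological clause $E$ as a partial assignment: its literals are *false* and their complements are *true*. The candidates of $l\in E$ are then the clauses in which $\bar l$ is the only true literal. For stable $E$ we obtain the following rule.

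$(*)$ If $l\in E$ and no clause other than $D$ is a candidate of $l$, then $D\setminus\{\bar l\}\subseteq E$.

### 2.1 Upper Bounds

Retesting every clause after each removal can take a quadratic number of tests. Lemma 1 allows a test to be resumed instead. We implement this with counters, as in linear-time Horn satisfiability [11].

**Theorem 1.** *For a CNF formula $F$ with $m$ clauses, $\mathrm{CCE}(F)$ can be computed in time and space $O(m\|F\|)$.*

*Proof.* Maintain the current formula $G$, initially $F$, and for each $C\in G$ a clause $E_C$, initially $C$. While possible, apply one of the following steps to some $C\in G$ and $l\in E_C$. If $\mathrm{RC}(G,E_C,l)=\emptyset$, remove $C$ from $G$. Otherwise, add to $E_C$ a literal of $\mathrm{RI}(G,E_C,l)\setminus E_C$.

Each $E_C$ remains non-tautological. By Lemma 1(i) and (ii), it remains a subset of every clause that contains $C$ and is stable w.r.t. $G$. Thus only covered clauses are removed. At termination every remaining $E_C$ is stable, so $G=\mathrm{CCE}(F)$.

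It suffices to maintain a single $E_C$ in total time $O(\|F\|)$. For each $D\in G$, count its true literals, updating the counts through the occurrence list of $\bar l$ when $l$ enters $E_C$. A clause is a candidate exactly while it lies in $G$ and its count is one. Counts never decrease. Hence the candidate set of $l$ only shrinks after $l$ enters $E_C$, and each clause is a candidate of at most one literal during the entire run.

When $l$ enters $E_C$, create a record for each literal $l'\ne\bar l$ occurring in its candidates. The record stores the number of these candidates that contain $l'$, and each such occurrence points to it. Keep the records of $l$ in doubly linked buckets indexed by the stored number. Using a scratch array, this takes time $O(1)$ plus time linear in the total length of the candidates. When a clause $D$ ceases to be a candidate, the records are updated in time $O(|D|)$.

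The literals common to all candidates of $l$ lie in the bucket indexed by the current number of candidates. We keep a work list of the literals $l$ for which this bucket is non-empty or no candidate remains. A record taken from this bucket is discarded after its literal has been put into $E_C$, if it was not there already. There are $O(\|F\|)$ records and updates in total. □

For comparison, we include a near-linear bound for BCE.

**Theorem 2.** *For a 3-CNF formula $F$ with $m$ clauses, $\mathrm{BCE}(F)$ can be computed in time $O(m\log m)$.*

*Proof.* For each non-empty subset of a clause of $F$, keep the current clauses containing it in a balanced search tree, in input order, together with their number. Call a set $X$ of at most two literals, other than $l$ and $\bar l$, a *hitting set* for $l$ if it meets every current clause containing $\bar l$. By inclusion–exclusion, this can be tested in time $O(\log m)$. The literal $l$ blocks $C$ exactly if the complements of the literals in $C\setminus\{l\}$ form a hitting set.

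We *process* $l$ as follows. If $\bar l$ does not occur, then $\emptyset$ is a hitting set. Otherwise, take a clause $D\ni\bar l$. For each $x\in D\setminus\{\bar l\}$, search for a clause $D_x$ containing $\bar l$ but not $x$. If there is none, then $\{x\}$ is a hitting set. If there is one, test $\{x,x'\}$ for each $x'\in D_x\setminus\{\bar l\}$. This finds at most four hitting sets, and every hitting set contains one of them. For each set $X$ found, remove all clauses containing $l$ and the complements of the literals in $X$.

Each literal is processed initially, and again after each removal of a clause containing its complement. This gives $O(m)$ calls. A search for $D_x$ resumes at the input position where the previous search for the pair $(l,x)$ stopped, so each clause is skipped at most six times. Altogether there are $O(m)$ tree operations. □

### 2.2 A Lower Bound for Computing the Fixpoint

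Covered literal addition can evaluate a circuit, and the removal of a clause can store a bit for the next evaluation. Let $\Gamma$ be a circuit with $L$ nodes, $n$ inputs, and $n$ designated outputs. For $x^0\in\{0,1\}^n$, let $x^t=\Gamma(x^{t-1})$.

**Lemma 2.** *Given $\Gamma$, $x^0$, and $T\geq1$, one can construct in time $O(L+nT)$ a 3-CNF formula $F$ with at most five occurrences per variable, and with distinguished clauses $C_{t,i,c}$ for $1\le t\le T$, $1\le i\le n$, and $c\in\{0,1\}$, such that*
$$\mathrm{CCE}(F)=F\setminus\{C_{t,i,c}\mid c=x^t_i\}.$$

*Proof.* The variables are the vertices of a directed graph. As in the usual double-rail simulation [12], the vertex $[k,c]$ represents the value $c$ at node $k$. The edges are as follows.

- For each gate $k$ with $I(k)=\{h,h'\}$, possibly $h=h'$:
$$[h,0]\to[k,1],\qquad [h',0]\to[k,1],\qquad [h,1]\to\mu_k\to[k,0],\qquad [h',1]\to\kappa_k.$$
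- If $k$ is the $i$th output: $[k,c]\to\kappa_{i,c}$ and $[k,c]\to\kappa'_{i,c}$.
- For each input $i$: $\rho_0\to[i,x_i^0]$.
- For all $t,i,c$:
$$\rho_t\to\sigma_{t,i,c}\to[i,c],\qquad \alpha_{t,i,c}\to\rho_{t-1},\qquad \beta_{t,i,c}\to\lambda_{i,c}.$$

Reduce all in-degrees and out-degrees to at most two by inserting binary trees of new vertices. The formula $F$ consists of

- the unit clause $(v)$ for each vertex $v$;
- the clause $D_v=(\bar v\vee\bigvee_{v\to w}w)$ for each vertex $v$ other than the $\lambda_{i,c}$;
- the *lock* $(\bar\mu_k\vee\bar\kappa_k)$ of each $\mu_k$;
- the *lock* $C_{t,i,c}=(\bar\sigma_{t,i,c}\vee\alpha_{t,i,c}\vee\beta_{t,i,c})$ of each $\sigma_{t,i,c}$;
- the *probes* $(\bar\lambda_{i,c}\vee\bar\kappa_{i,c})$ and $(\bar\lambda_{i,c}\vee\bar\kappa'_{i,c})$.

The bounds on size, width, and occurrences are immediate.

Let $G$ arise from $F$ by removing some distinguished clauses, and let $C\in G$. Let $R$ be the least set of vertices that contains the positive literals of $C$ and the successors of each of its *open* members. Here $v$ is open if it has no lock in $G$, or if $v=\mu_k$ and $\kappa_k\in R$. We claim that $C$ is covered w.r.t. $G$ if and only if
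$$\{\lambda_{i,c},\kappa_{i,c},\kappa'_{i,c}\}\subseteq R\quad\text{for some } i,c. \tag{1}$$

If $v$ has successors, then $\bar v$ occurs only in $D_v$ and in the lock of $v$, if any. So by $(*)$, every stable clause containing $C$ contains $R$. Under (1), its literal $\lambda_{i,c}$ would have no candidate. Hence (1) implies that $C$ is covered.

Suppose that (1) fails. We show that $E=C\cup R$ is stable. A negative literal $\bar u$ has the candidate $(u)$, so its resolution intersection is empty. This settles the case where $C$ has no positive literal. Otherwise $C$ has at most one negative literal, say $\bar u$. The graph stays acyclic when edges from each $\sigma_{t,i,c}$ to $\alpha_{t,i,c}$ and $\beta_{t,i,c}$ are added, and in this larger graph $R$ consists of proper descendants of $u$. Thus $E$ is not a tautology, and the true literal $u$ occurs in no clause containing $\bar v$ with $v\in R$.

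For each $v\in R$ other than the $\lambda_{i,c}$, the clause $D_v$ is therefore a candidate. If $v$ is open, then $D_v\setminus\{\bar v\}\subseteq E$. If it is not, then its lock is a second candidate, which shares only $\bar v$ with $D_v$.

Finally, suppose $\lambda_{i,c}\in R$. If $C$ is not distinguished, then $R$ lies in one weakly connected component of the graph, and the component of $\lambda_{i,c}$ contains neither $\kappa_{i,c}$ nor $\kappa'_{i,c}$. If $C$ is distinguished, then $R$ contains both of these vertices or neither, and hence neither, since (1) fails. In both cases the two probes are candidates, and they share only $\bar\lambda_{i,c}$. This proves the claim. The component argument also shows that only distinguished clauses can satisfy (1).

Now let $C=C_{t,i,c}$. The only $\lambda$-vertex in $R$ is $\lambda_{i,c}$. An input vertex $[j,c']$ lies in $R$ exactly if $t=1$ and $c'=x_j^0$, or $t>1$ and $C_{t-1,j,c'}$ has been removed. For a gate $k$, we have $[k,1]\in R$ exactly if $[h,0]\in R$ for some $h\in I(k)$, and $[k,0]\in R$ exactly if $[h,1]\in R$ for all $h\in I(k)$. By induction on the sequence of removals, $C_{t,i,c}$ is removed only if $c=x_i^t$. By induction on $t$, all these clauses are eventually removed. □

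**Theorem 3.** *Let $0<\varepsilon\le1$. If $\mathrm{CCE}(F)$ can be computed in time $O(m^{2-\varepsilon})$ for 3-CNF formulas with at most five occurrences per variable, then $x^T$ can be computed from $\Gamma$, $x^0$, and $T$ in time $O(T^{1-\varepsilon/2}L^2)$.*

*Proof.* Let $q=\lfloor\sqrt T\rfloor$. Compose $q$ copies of $\Gamma$, and apply Lemma 2 to $q$ iterations of the resulting circuit. The formula has $O(qL)$ clauses, and its fixpoint reveals $x^{q^2}$. Compute the remaining at most $2q$ iterations directly. □

Such an algorithm would simulate any Turing machine running for $T$ steps on $S$ tape cells, including the input, in time $T^{1-\varepsilon/2}S^{O(1)}$. For example, it would evaluate quantified Boolean formulas with $N$ variables and any number of alternations in time $2^{(1-\varepsilon/2)N}$, up to a polynomial factor.

### 2.3 A Lower Bound for Arbitrary Clause Elimination Procedures

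The formulas of Lemma 2 contain complementary unit clauses, so other procedures simplify them easily. We now construct formulas on which any progress at all reveals the answer to a search problem.

Let $\Gamma$ be a circuit with $n$ inputs whose output is node $L$. Fix $0=k_0<k_1<\dots<k_d=L$, and call $\{k_{j-1}+1,\dots,k_j\}$ the $j$th *block*. The blocks are *layers* if the predecessors of every gate lie in earlier blocks.

**The base formula.** The *base variables* $v_1,\dots,v_M$ are, in this order:

- $f$;
- $f_k,r_k^0,r_k^1,g_k^0,g_k^1,s_k$, for $k=1,\dots,L$;
- $w_b$, for the non-empty binary strings $b$ of length at most $n$, by increasing length;
- $t_{a,j}$, for $a\in\{0,1\}^n$ and $1\le j\le d$.

For the empty string $b$, we let $w_b$ denote $f$. The formula $K$ has the following clauses, where $c\in\{0,1\}$.

$$\begin{array}{lll}
\text{(K1)}&(\bar f_k\vee f)&1\le k\le L\\
\text{(K2)}&(\bar r_k^0\vee\bar r_k^1)&k\le n\\
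\text{(K3)}&(\bar r_k^0\vee g_h^1)\text{ for } h\in I(k),\quad(\bar r_k^1\vee\bigvee_{h\in I(k)}g_h^0)&k>n\\
\text{(K4)}&(\bar r_k^c\vee s_{k-1})&k>1\\
\text{(K5)}&(\bar g_k^c\vee r_k^c\vee f_k)&1\le k\le L\\
\text{(K6)}&(\bar s_k\vee g_k^0\vee g_k^1)&1\le k\le L\\
\text{(K7)}&(\bar w_{bc}\vee w_b\vee r_k^{1-c})&k=|bc|\le n\\
\text{(K8)}&(\bar t_{a,j}\vee w_a\vee s_{k_j})&a\in\{0,1\}^n,\ 1\le j\le d
\end{array}$$

This is a one-directional circuit encoding in the style of [13]. The variables $r_k^c$ and $g_k^c$ assert that node $k$ has value $c$, and $s_k$ asserts that evaluation has reached node $k$. The variable $f_k$ permits a fault at node $k$. Much like control points in circuit testing [14], faults let us exercise each clause separately.

Notice that *the last variable of every clause of $K$ occurs negatively*. We identify an assignment with its set of true variables. Then $\emptyset$ satisfies $K$, and so does the intersection of any model of $K$ with $\{v_1,\dots,v_i\}$.

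**The branches.** Let $Z_a=\{f\}\cup\{r_k^{1-a_k}\mid k\le n\}$. Making these variables false excludes faults and all inputs other than $a$. The following 2-CNF formulas are called *branches*.

- For each $D\in K$, the branch $N_D=\{(\bar l)\mid l\in D\}$.
- The branch $U=\{(\bar f),(g_L^1)\}$.
- For each $a\in\{0,1\}^n$, the branch $P_a$, consisting of $(\bar z)$ for $z\in Z_a$ and of
$$A_{a,1}=(t_{a,1}),\qquad A_{a,j}=(\bar s_{k_{j-1}}\vee t_{a,j})\ \ (2\le j\le d),\qquad A_{a,d+1}=(\bar s_L\vee w_a).$$
- The branch $Q=\{(y_0)\}\cup\{(\bar v_i\vee y_i)\mid1\le i\le M\}$.

Here $y_0,\dots,y_{M-1}$ are new variables. Let $Y$ consist of the clauses $Y_i=(\bar y_{i-1}\vee v_i\vee y_i)$ for $1\le i\le M$. The literal $y_M$ is omitted in both $Q$ and $Y$.

List the branches as $H_1,\dots,H_J$, and give each branch $H$ a new *selector* variable $p_H$. The $i$th *link* is $(\bar e_{i-1}\vee p_{H_i}\vee e_i)$, where the $e_i$ are new variables and $\bar e_0$ and $e_J$ are omitted. Define
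$$F_\Gamma=K\cup Y\cup\{\text{links}\}\cup\{(\bar p_H\vee C)\mid H\text{ a branch},\ C\in H\}.$$
By removing a clause $C$ of a branch $H$ we mean removing $(\bar p_H\vee C)$.

Only $U$ can be selected in a model of $F_\Gamma$. The other branches guide CCE: the $N_D$ let it perform unit propagation in $K$, the branch $P_a$ lets it evaluate $\Gamma(a)$, and $Q$ lets it dismantle the formula once an evaluation succeeds.

**Lemma 3.** *For each $D\in K$, every assignment to the variables of $D$ extends to a model of $K\setminus\{D\}$.*

*Proof.* Let $B=\{f\}\cup\{f_k,g_k^0,g_k^1,s_k\mid1\le k\le L\}$. Start from the following model of $K$, and overwrite the variables of $D$ with the given values.

| Type of $D$ | Initial model |
|---|---|
| (K1), or (K7) with $b$ empty | $\emptyset$ |
| (K2), (K3), (K4), (K6) | $B$ |
| (K5) | $B\setminus\{g_k^{1-c},s_k\}$ |
| (K7) with $b$ non-empty | $B\cup\{w_{b'}\mid b'\text{ a proper prefix of }b\}$ |
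| (K8) | $B\cup\{w_{b'}\mid b'\text{ a proper prefix of }a\}$ |

In the first row, every clause other than $D$ keeps a true negative literal. In the other rows, $f$ stays true, so (K1) holds. Only $r$- and $t$-variables of $D$ can be true. Their clauses of types (K2)–(K4), other than $D$, are satisfied by variables that were not overwritten, and no clause (K8) other than $D$ has a true $t$-variable.

A variable $f_k$ becomes false only in the third row, where $g_k^{1-c}$ is false too. Both $g_k^0$ and $g_k^1$ are false only if $D$ is their clause (K6), or in the third row, where $s_k$ is false. Thus all other clauses (K5) and (K6) hold. Finally, if $w_{bc}$ is true, then either $w_b$ is true or the corresponding clause (K7) is $D$. □

**Lemma 4.** *If $\Gamma$ is unsatisfiable, then $F_\Gamma$ is minimally unsatisfiable.*

*Proof.* The links force some selector to be true. So for unsatisfiability it suffices that each branch contradicts $K\cup Y$.

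- For $N_D$ this is immediate.
- For $Q$, the variable $y_0$ is true, and $Y_i$ and $(\bar v_i\vee y_i)$ imply $(\bar y_{i-1}\vee y_i)$. This gives a contradiction at $i=M$.
- For $P_a$, the variables in $Z_a$ are false, so $w_a$ is false by (K7). The clauses $A_{a,j}$ and (K8) then make $s_{k_1},\dots,s_{k_d}$ true, which falsifies $A_{a,d+1}$.
- For $U$, all $f_k$ are false by (K1). By (K2), there is an input $a$ such that for $k\le n$, the variable $r_k^c$ is true only if $a_k=c$. By induction using (K3) and (K5), $g_k^c$ is true only if node $k$ has value $c$ on $a$. Thus $\Gamma(a)=1$, a contradiction.

For minimality, observe that making exactly $e_1,\dots,e_{i-1}$ true among the $e$-variables satisfies all links except possibly the $i$th. If the $i$th link is removed, make all other variables false. For any other removed clause, it suffices to satisfy what remains of $K$, of $Y$, and of one branch $H_i$, and to make only the selector $p_{H_i}$ true. Unless stated otherwise, all $y$-variables are false, which satisfies $Y$.

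*A clause of $K$ or of $N_D$.* If $D\in K$ is removed, select $N_D$ and use Lemma 3 to falsify $D$. If $(\bar l)\in N_D$ is removed, use Lemma 3 to make $l$ the only true literal of $D$.

*A clause of $U$.* Use $B$ if $(\bar f)$ is removed, and $\emptyset$ if $(g_L^1)$ is removed.

*A clause of $P_a$.* Let $\gamma_h$ be the value of node $h$ on $a$. Then $W_k=\{r_h^{\gamma_h},g_h^{\gamma_h},s_h\mid h\le k\}$ is a model of $K$. If $A_{a,j}$ is removed, use $W_{k_{j-1}}\cup\{t_{a,i}\mid i<j\}$. If $(\bar f)$ is removed, make true all $t_{a,j}$ and all $w_b$ with $b$ a prefix of $a$, including $f$. If $(\bar r_k^{1-a_k})$ is removed, use
$$W_{k-1}\cup\{r_k^{1-a_k}\}\cup\{w_b\mid b\text{ a prefix of }a,\ |b|\ge k\}\cup\{t_{a,1},\dots,t_{a,d}\}.$$

*A clause of $Q$ or of $Y$.* Select $Q$. If $(y_0)$ is removed, use $\emptyset$. If $Y_i$ is removed, use $\{y_0,\dots,y_{i-1}\}$. Finally, suppose $(\bar v_i\vee y_i)$ is removed. The variable $v_i$ occurs in a clause of $K$ with at least two literals, so by Lemma 3 it is true in some model of $K$. Intersect this model with $\{v_1,\dots,v_i\}$, and add $y_0,\dots,y_{i-1}$. □

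We turn to the behavior of CCE. In the next two lemmas, "true" and "false" refer to the partial assignment given by a stable clause.

**Lemma 5.** *Let $G\subseteq F_\Gamma$ retain the links and all clauses of the branches $U$ and $N_D$, $D\in K$. Let $H$ be $Q$ or some $P_a$, and let $E\ni\bar p_H$ be stable w.r.t. $G$.*

*(i) For every branch $H'\ne H$ we have $p_{H'}\in E$. Hence the clauses of $H'$ can be candidates only of $p_{H'}$.*

*(ii) If $l\in D\in K$ and all other literals of $D$ are false, then $l$ is true.*

*(iii) If $f$ is false, then $g_L^1$ is not true.*

*Proof.* (i) The literal $p_H$ and each literal on an $e$-variable occur in exactly one clause. Apply $(*)$ along the links in both directions.

(ii) By (i), $p_{N_D}\in E$. Its only possible candidate is $(\bar p_{N_D}\vee\bar l)$, so $\bar l\in E$ by $(*)$.

(iii) Otherwise $p_U\in E$ has no candidate. □

**Lemma 6.** *If $\Gamma$ is satisfiable, then $F_\Gamma$ contains a covered clause. If in addition the blocks are layers, then CCE solves $F_\Gamma$.*

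*Proof.* Let $\Gamma(a)=1$, and let $\gamma_k$ be the value of node $k$ on $a$. We give an order of removal. To show that a clause is covered, we assume that it lies in a clause $E$ that is stable w.r.t. the current formula, and derive a contradiction. When looking for candidates of literals other than selectors, we ignore the other branches, by Lemma 5(i). Notice also that $Y$ contains no negated base variable.

*Step 1: remove $A_{a,j}$ for $j=d+1,d,\dots,1$.* If $j\le d$, then $t_{a,j}\in E$, and $(*)$ with (K8) gives $w_a,s_{k_j}\in E$. If $j=d+1$, then $w_a\in E$ from the start. Applying $(*)$ along (K7) gives $Z_a\subseteq E$.

We now propagate using Lemma 5(ii). By (K1), all $f_k$ are false. By induction on $k$, using (K3) and (K5), all $r_k^{1-\gamma_k}$ and $g_k^{1-\gamma_k}$ are false. If $j>1$, then $s_{k_{j-1}}$ is true. Whenever $s_k$ is true, (K6), (K5), and (K4) in turn make $g_k^{\gamma_k}$, $r_k^{\gamma_k}$, and (for $k>1$) $s_{k-1}$ true. Hence
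$$s_k\text{ and }g_k^{\gamma_k}\text{ are true for all }1\le k\le k_{j-1}. \tag{2}$$
For $j=d+1$ this contradicts Lemma 5(iii), which proves the first assertion of the lemma.

From now on assume that the blocks are layers, and let $j\le d$. Suppose that $s_k\in E$ for some $k$ in block $j$, as is the case for $k=k_j$. Since $A_{a,j+1}$ has been removed, the only possible candidate of $s_k$ is (K6). Thus $g_k^{\gamma_k}\in E$, and $(*)$ with (K5) gives $r_k^{\gamma_k}\in E$.

Consider the candidates of $r_k^{\gamma_k}$. If $k$ is an input, then (K2) is not one, because $r_k^{1-\gamma_k}$ is false. If $k$ is a gate, then no clause (K3) is one, by (2), because the predecessors of $k$ lie in earlier blocks. This leaves only (K4). If $k$ is not the first node of the block, then $(*)$ gives $s_{k-1}\in E$, and we continue with $k-1$. At the first node, (K4) is either absent or has a second true literal by (2). So $r_k^{\gamma_k}$ has no candidate, a contradiction.

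*Step 2: remove $(y_0)$ from $Q$.* Applying $(*)$ along $Y_1,\dots,Y_M$ puts every base variable into $E$. The remaining clauses of $P_a$ are the $(\bar p_{P_a}\vee\bar z)$ with $z\in Z_a$. Hence $p_{P_a}\in E$ has no candidate.

*Step 3: for $i=1,\dots,M$, remove $Y_i$, and then remove $(\bar v_i\vee y_i)$ from $Q$.* When $Y_i$ is considered, its literal $\bar y_{i-1}$ is pure. For the second clause, applying $(*)$ along $Y_{i+1},\dots,Y_M$ makes $v_{i+1},\dots,v_M$ false. Every clause of $K$ containing the positive literal $v_i$ also contains the negation of one of these variables. Since $Y_i$ has been removed, $\bar v_i\in E$ has no candidate.

*Step 4: remove the rest by pure literals.* The selector $p_Q$ is now pure, so its link can be removed. The other links follow one by one, through pure literals on the $e$-variables. Then every $\bar p_H$ is pure, and all branches can be removed. Finally, in any non-empty subset of $K$, the last occurring variable occurs only negatively. □

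The formula $K$ has $O(L+2^nd)$ variables and clauses, and each $P_a$ has $n+d+2$ clauses. Lemmas 4 and 6 therefore give the following.

**Theorem 4.** *Given a circuit $\Gamma$ with $n$ inputs, $L$ nodes, and $d$ blocks, the 3-CNF formula $F_\Gamma$ can be constructed in time $O(L+2^n(n+d))$. If $\Gamma$ is unsatisfiable, then $F_\Gamma$ is minimally unsatisfiable. If $\Gamma$ is satisfiable, then $F_\Gamma$ has a covered clause, and CCE solves $F_\Gamma$ provided that the blocks are layers.*

**Theorem 5.** *Let $0<\varepsilon\le1$, and suppose that a clause elimination procedure runs in time $O(m^{2-\varepsilon})$ on 3-CNF formulas.*

*(i) If it makes progress on every 3-CNF formula that CCE solves, then satisfiability of circuits with $N$ inputs and $L$ nodes can be decided in time $2^{(1-\varepsilon/2)N}L^{O(1)}$. In particular, Circuit-SETH fails.*

*(ii) If it makes progress on every 3-CNF formula that has a covered clause, then also satisfiability of circuits with $L$ nodes and at most $\log_2L$ inputs can be decided in time $O((L\log L)^{2-\varepsilon})$.*

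*Proof.* (i) Let $n=\lceil N/2\rceil$. Make one copy of the given circuit for each assignment to its last $N-n$ inputs, with all copies sharing the first $n$ inputs. Let $\Gamma$ be their disjunction, computed by a balanced tree. Constants and disjunctions are built from NAND gates, and gates that do not feed the output are discarded.

The circuit $\Gamma$ has $O(2^nL)$ nodes and depth $O(L)$. Order its nodes by depth, and take the nodes of equal depth as the blocks. These are layers, and $F_\Gamma$ has $O(2^nL)$ clauses. By Theorem 4, the procedure makes progress on $F_\Gamma$ exactly if the given circuit is satisfiable.

(ii) Apply Theorem 4 to the given circuit with $d=1$. □

The problem in (ii) is known as log-CircuitSAT (see [15]), and exhaustive search solves it in time $O(L^2)$. Every covered clause is also hidden covered and asymmetric covered [1]. Hence both parts apply to HCCE and ACCE run to a fixpoint, whatever order of removal they use.

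## 3 Discussion and Conclusions

Under Circuit-SETH, the factor of two between CCE and BCE observed in [1] has no worst-case counterpart. On 3-CNF formulas, BCE is nearly linear, whereas the optimal exponent for CCE is 2. The authors of [1] also suggest running expensive techniques only on selected clauses or for a limited time. Under the same hypothesis, any such variant with a budget of $O(m^{2-\varepsilon})$ removes nothing from some formula that CCE solves. Width three is needed for this conclusion. On 2-CNF formulas one can decide satisfiability in linear time [16], and return $\emptyset$ if the answer is positive.

Several questions remain. The algorithm of Theorem 1 uses quadratic space, and we do not know whether linear space suffices for the same running time. We also do not know whether Theorem 5 holds with a bounded number of occurrences per variable, as Theorem 3 does. Finally, we have no matching upper bound for HCCE and ACCE. For these procedures, removing a clause can invalidate literals added earlier, so the method of Theorem 1 does not apply directly.
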